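# A Static Limit Theorem for Archard Wear in Unilateral Contact under Variable Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines the long-term wear of a deformable structure in unilateral contact. The model is geometrically linear, the wear rate is proportional to the contact pressure, and the loads, which fix the resultants of the pressure, are periodic or stationary and ergodic. Under a one-sided bound on the deflections, the mean wear rate converges to the element of least norm among the mean wear rates that equilibrium allows. It therefore does not depend on the stiffness, the initial gap, or the order of the loads. For periodic loads and a coercive linear compliance, the pressure either converges to a unique limit cycle or diverges in mean square, and statics alone decides which.

On a flat face that is free to tilt, the limiting wear is a convex function, and it is uniform exactly when the load positions satisfy a convex order condition. For trusses that can translate toward the obstacle, a convex program gives the stiffest uniformly wearing design in the limit of small wear per cycle. Two equal disks ground together with a central load and a circular stroke wear into matching paraboloids exactly when the stroke radius is at most $1/\sqrt3$ times the disk radius.

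**Key Words.** Unilateral contact, wear, limit analysis, truss topology design, convex order.

## 1. Introduction

A common aim in the design of a contact is that it should wear slowly and evenly. Klarbring, Petersson, and Rönnqvist (Ref. 1), building on Ref. 2, chose the bar volumes and contact gaps of a truss so that it is as stiff as possible and has uniform contact forces under one load. Their optimum solves a limit design problem, from which the compatibility conditions are absent. For later convex formulations, see Kanno (Ref. 3).

Wear is one of the reasons given in Ref. 1 for wanting uniform forces. However, wear changes the gaps that were designed, and loads in service vary. One would like to know what distribution of wear a structure eventually adopts, and how far design can influence it.

We use the law of Preston and Archard (Refs. 4 and 5). When the contact zone is fixed, the problem is linear, and convergence to a steady pressure is known; see Goryacheva (Ref. 6) and Ponomarev (Ref. 7). Páczelt and Mróz (Refs. 8 and 9) characterized steady states by the minimum of a wear dissipation power and computed such states for monotone and periodic sliding. Lengiewicz and Stupkiewicz (Ref. 10) based a numerical model on the observation that quasi-steady pressures hardly depend on elasticity. Peigney (Ref. 11) computed stabilized worn states under cyclic loads by minimization. We know of no theorem that gives the long-term behavior from an arbitrary initial gap when both the loads and the contact zone vary.

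The present work supplies such a theorem. As in Ref. 1, the compatibility conditions drop out. The results are as follows.

- (i) For periodic or stationary ergodic loads, and under a one-sided bound on the deflections, the mean wear rate converges to a profile determined by statics (Theorem 4.1). The compliance need not be linear or monotone.
- (ii) For periodic loads and a coercive linear compliance, the pressure converges to a unique limit cycle if the static minimum is attained. Otherwise, its mean square tends to infinity (Theorem 5.1).
- (iii) For a flat convex face that is free to tilt, the profile is the least-squares projection of the distribution of load positions onto the nonnegative convex functions (Theorem 6.1).
- (iv) For trusses that can translate toward the obstacle, uniform wear is a linear feasibility question. For small wear per cycle, the stiffest such truss is given by a convex program that reduces to that of Ref. 1 for one load (Theorem 7.1).

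Section 8 solves two examples, one of which is the grinding of a mirror.

Several ideas come from elsewhere. For a constant load and a monotone compliance, (i) belongs to the classical theory of contractions; see Pazy (Ref. 12). The first step in the proof of (ii) follows Baillon, Bruck, and Reich (Ref. 13). A finite-dimensional relative of (ii) is the behavior of the augmented Lagrangian method on infeasible quadratic programs (Ref. 14). The quadratic estimate behind (i) is in the spirit of Blackwell (Ref. 15). The projection in (iii) is known in statistics (Ref. 16), and the order and marginal conditions in Sections 6 and 8 are of the type studied by Strassen (Ref. 17).

## 2. State Equations

**2.1. Trusses.** We use the notation of Ref. 1, but count contact forces as positive in compression. The bar volumes $t_i\ge0$ have sum $V$, and the stiffness matrix is
$$K(t)=\sum_i t_i(E/l_i^2)\gamma_i\gamma_i^T,$$
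where $\gamma_i^T$ are the rows of the kinematic matrix $B$. The matrix $C$ of the $r$ contact normals is assumed to have full row rank. For a load $f$ and a gap $g$,
$$K(t)u+C^Tp=f,\qquad Cu\le g,\qquad p\ge0,\qquad p^T(g-Cu)=0. \tag{1}$$
The first equation can be solved for $u$ exactly when $f-C^Tp\perp\ker K(t)$. With $K^+$ the pseudoinverse of $K(t)$, one then has
$$g-Cu=g+Gp+h-z,\qquad G=CK^+C^T,\qquad h=-CK^+f, \tag{2}$$
where $z$ ranges over $\mathcal R=C\ker K(t)$. If $q\perp\mathcal R$ and $q\ne0$, then $C^Tq$ is a nonzero vector in the range of $K(t)$. Hence $G$ is positive definite on $\mathcal R^\perp$.

**2.2. General Structures.** Let $H=L^2(\Sigma)$ and $Y=L^2(\Gamma)$ be separable, where $\Sigma$ is the wearing surface and $\Gamma$ is the contact interface. Both may be finite sets. A load state is a point $\theta$ of a standard Borel space. It specifies the following data:

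- a potential contact zone $\Gamma_\theta\subset\Gamma$, with $Y_\theta=L^2(\Gamma_\theta)\subset Y$;
- a finite-dimensional space $\mathcal R_\theta\subset Y_\theta$ of strain-free normal displacements;
- the nonempty set of statically admissible pressures
$$\mathcal P_\theta=\{q\in Y_\theta:\ q\ge0,\ \langle q,z\rangle=F_\theta(z)\ \text{ for all } z\in\mathcal R_\theta\},$$
where $F_\theta$ is the virtual work of the load;
- a linear map $S_\theta:H\to Y_\theta$, preserving nonnegativity, which gives the gap produced by a surface profile $g$.

All data depend measurably on $\theta$, and the norms $\|S_\theta\|$ are bounded.

Time $\tau$ is measured by sliding distance. With $d(\tau)\in Y_{\theta(\tau)}$ the deflection, the contact conditions are
$$p\in\mathcal P_\theta,\qquad z\in\mathcal R_\theta,\qquad S_\theta g+d-z\ge0,\qquad \langle p,S_\theta g+d-z\rangle=0.$$
They imply
$$p\in\mathcal P_\theta,\qquad \langle q-p,\ S_\theta g+d\rangle\ge0\quad\text{for all } q\in\mathcal P_\theta. \tag{3}$$
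For trusses, (3) with $d=Gp+h$ is equivalent to (1), by linear programming duality. The wear law is
$$g(\tau)=g_0+\int_0^\tau S_{\theta(\tau')}^*\,p(\tau')\,d\tau',\qquad g_0\in H. \tag{4}$$
A *wear process* is a triple $(g,p,d)$, with $p$ locally integrable, that satisfies (4) and, for almost every $\tau$, (3).

Suppose that one surface wears, with a coefficient $\kappa(x)$ between two positive constants. We then take $\Sigma=\Gamma$ with the measure $dx/\kappa$ and $S_\theta g=g$, so that (4) reads $\dot g=\kappa p$. This covers any sliding speed that is a product of such a function of position and a function of time. Two surfaces in relative motion appear in Section 8.2.

Wear affects only the gap. Long times thus correspond to wear depths that are large compared with the deflections, but small compared with the body.

**2.3. Assumptions.** An *admissible field* is a measurable choice $q_\theta\in\mathcal P_\theta$ with $\int\|q_\theta\|^2d\nu<\infty$, where $\nu$ is the measure in (A1) below.

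- **(A1)** The load history $\theta(\tau)$ is measurable. It is either periodic, with distribution $\nu$ over one period, or a stationary ergodic process with law $\nu$. An admissible field exists.
- **(A2)** There is a constant $c_0$ such that, for almost every $\tau$,
$$\langle q-p(\tau),d(\tau)\rangle\le c_0(1+\|q\|^2)\quad\text{for all }q\in\mathcal P_{\theta(\tau)}.$$
- **(A3)** The deflection is $d=G_\theta p+h_\theta$, where the linear operators $G_\theta$ and the functions $h_\theta$ are measurable in $\theta$ and uniformly bounded in norm. There is $c>0$ with $\langle q,G_\theta q\rangle\ge c\|q\|^2$ for all $q\in Y_\theta$ orthogonal to $\mathcal R_\theta$.

In the random case, all statements hold almost surely.

We shall use the theorem of Lions and Stampacchia (Ref. 18) in the following form. Let $Q$ be a nonempty closed convex subset of a Hilbert space, and let $A$ be bounded, linear, and coercive on $Q-Q$. For each $b$, there is exactly one $p\in Q$ with $\langle Ap+b,q-p\rangle\ge0$ for all $q\in Q$. It is the limit of the iteration $p\mapsto\operatorname{proj}_Q(p-\varepsilon(Ap+b))$ for small $\varepsilon>0$.

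**Lemma 2.1.** Under (A1) and (A3), every $g_0$ determines a unique wear process. Its pressure is locally square integrable in time, and it satisfies (A2).

**Proof.** By the theorem just quoted, (3) has a unique solution $p(\theta,g)$, which is measurable in $\theta$. Coercivity shows that it is Lipschitz in $g$, uniformly in $\theta$, and that
$$c\,\|p(\theta,g)-q\|\le\|G_\theta q+h_\theta+S_\theta g\|,\qquad q\in\mathcal P_\theta .$$
Taking for $q$ an admissible field, we see that Picard iteration applies to (4) and that $p$ is locally square integrable. Finally,
$$\langle q-p,G_\theta p+h_\theta\rangle\le-c\|q-p\|^2+\langle q-p,G_\theta q+h_\theta\rangle\le\|G_\theta q+h_\theta\|^2/(4c).\qquad\square$$

**Remark 2.1.** Trusses under bounded loads satisfy (A3). So does a bounded flat contact on an isotropic half-space with a compliant surface layer, sliding in a direction $e$ with any constant Coulomb coefficient. In that case (Ref. 19),
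$$(Gp)(x)=c\,p(x)+\int\Big(\frac{a}{|x-x'|}+b\,\frac{e\cdot(x-x')}{|x-x'|^2}\Big)p(x')\,dx',\qquad a>0.$$
The first kernel is positive definite, and the second is odd. The friction tractions lie in the contact plane, so they do no work in normal translations or in tilts about axes in that plane.

Assumption (A2) needs no layer. It holds for a bounded $G$ whenever, with $[q]^2=\langle q,Gq\rangle\ge0$, one has $|\langle q,Gp\rangle|\le c_1[q][p]$ and $|\langle q,h\rangle|\le c_1[q]$. This includes frictionless elastic bodies under loads of bounded energy. Assumption (A2) also holds for any material, if the deflection is uniformly bounded and the total contact force is prescribed and bounded.

## 3. Limit Problems

The mean wear rate of an admissible field $q$ is
$$w(q)=\int S_\theta^*q_\theta\,d\nu\ \ge0 .$$
These rates form a convex set $\mathcal W\subset H$. The static problem is

$$(\mathrm S)\qquad \text{minimize }\ \|w(q)\|\ \text{ over all admissible fields } q .$$

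Its infimum need not be attained. We denote by $\rho$ the element of least norm in the closure of $\mathcal W$. Thus $\rho\ge0$ and
$$\langle w-\rho,\rho\rangle\ge0\quad\text{for all }w\in\mathcal W. \tag{5}$$
Problem (S) has a solution exactly when $\rho\in\mathcal W$.

For $\varphi\in H$ with $\varphi\ge0$, put
$$\omega_\theta(\varphi)=\inf_{q\in\mathcal P_\theta}\langle q,S_\theta\varphi\rangle,\qquad \omega(\varphi)=\int\omega_\theta(\varphi)\,d\nu .$$
The kinematic problem is

$$(\mathrm K)\qquad \text{maximize }\ \omega(\varphi)-\tfrac12\|\varphi\|^2\ \text{ over }\varphi\ge0 .$$

Neither problem contains the compliance or the initial gap.

**Lemma 3.1.** Under (A1), $\omega(\rho)=\|\rho\|^2$, and $\rho$ is the unique solution of (K).

**Proof.** For a measurable closed-valued multifunction that has a square-integrable selection, the infimum of a linear integral functional over such selections is the integral of the pointwise infimum (Ref. 20, Theorem 2.2). Hence
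$$\omega(\varphi)=\inf_{w\in\mathcal W}\langle w,\varphi\rangle\le\langle\rho,\varphi\rangle,$$
with equality at $\varphi=\rho$ by (5). The objective of (K) is therefore at most $\frac12\|\rho\|^2-\frac12\|\varphi-\rho\|^2$, with equality at $\rho$. $\square$

**Lemma 3.2.** Suppose that $\nu$ has finite support and that $\|q\|\le c_1\|S_\theta^*q\|$ for $q\in\mathcal P_\theta$. Then (S) has a solution.

**Proof.** Pointwise, $0\le\nu(\{\theta\})S^*_\theta q_\theta\le w(q)$. A minimizing sequence is therefore bounded, and any weak cluster point solves (S). $\square$

## 4. Long-Term Wear

**Theorem 4.1.** Suppose that (A1) holds. Every wear process that satisfies (A2) obeys
$$\lim_{T\to\infty}\ \|g(T)/T-\rho\|=0 .$$

**Proof.** Under (A1), the time average of a $\nu$-integrable function of $\theta$, with values in $\mathbb R$ or $H$, converges to its mean. In the random case this is the ergodic theorem. We apply it to countably many functions, none of which depends on the wear process.

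Fix an admissible field $q$, and put $w(\tau)=S^*_{\theta(\tau)}q_{\theta(\tau)}$. By (3), (4), and (A2),
$$\frac{d}{d\tau}\,\tfrac12\|g\|^2=\langle p,S_\theta g\rangle\le\langle q_\theta,S_\theta g\rangle+\langle q_\theta-p,d\rangle\le\langle w(\tau),g\rangle+c_0(1+\|q_\theta\|^2). \tag{6}$$

Fix an integer $k\ge1$, and let $T_i=iT/k$. Wear only removes material, so $g(\tau)\le g(T_i)$ pointwise for $\tau\le T_i$. Since $w(\tau)\ge0$, integration of (6) gives
$$\tfrac12\|g(T)\|^2\le\sum_{i=1}^k\Big\|\int_{T_{i-1}}^{T_i}w(\tau)\,d\tau\Big\|\,\|g(T_i)\|+O(T). \tag{7}$$
Each integral in (7) has norm $(T/k)(\|w(q)\|+o(1))$.

The case $k=1$ shows that $\lambda=\limsup\|g(T)\|/T$ is finite. For general $k$, division by $T^2$ gives
$$\tfrac12\lambda^2\le\lambda\|w(q)\|\sum_{i=1}^k\frac{i}{k^2}=\lambda\|w(q)\|\,\frac{k+1}{2k}.$$
Let $k\to\infty$, and then let $q$ run through a minimizing sequence for (S). This yields
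$$\limsup_{T\to\infty}\|g(T)\|/T\le\|\rho\|. \tag{8}$$

On the other hand, $p(\tau)\in\mathcal P_{\theta(\tau)}$, so that
$$\langle g(T)-g_0,\rho\rangle=\int_0^T\langle p,S_\theta\rho\rangle\,d\tau\ge\int_0^T\omega_{\theta(\tau)}(\rho)\,d\tau .$$
By Lemma 3.1,
$$\liminf_{T\to\infty}\ \langle g(T)/T,\rho\rangle\ge\|\rho\|^2. \tag{9}$$
The theorem follows by expanding $\|g(T)/T-\rho\|^2$ and using (8) and (9). $\square$

**Remark 4.1.** Independence of the stiffness can fail for a nonlinear wear law. Take two nodes, $\mathcal R=\operatorname{span}(1,1)$, total force 2, $g_0=0$, and $Gp=cp$ with $c\ge2$. Let $h=\pm(1,-1)$ on alternate unit intervals, and let $\dot g_i=p_i^2$. With $x=g_1-g_2$, one finds
$$p=(1+a,1-a),\qquad a=-(x\pm2)/(2c),\qquad \dot x=4a .$$
Thus $x$ stays in $[-2,2]$ and becomes periodic. Each node wears at the mean rate $1+\overline{a^2}$, where $0<\overline{a^2}\le4/c^2$. This rate depends on $c$.

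## 5. Long-Term Contact Pressure

Let the load have period $\Delta$, and assume (A1) and (A3). In $\mathcal Y=L^2(0,\Delta;Y)$, consider the closed convex set
$$\mathcal Q=\{q:\ q(\tau)\in\mathcal P_{\theta(\tau)}\ \text{a.e.}\}$$
and the bounded operators
$$Lq=\int_0^\Delta S_\theta^*q\,d\tau,\qquad (Jq)(\tau)=S_{\theta(\tau)}\int_0^\tau S_\theta^*q\,d\tau',\qquad A=G_{\theta(\cdot)}+J .$$
Averaging conditionally on $\theta$ shows that $L\mathcal Q=\Delta\mathcal W$. Since $\langle Ja,a\rangle=\frac12\|La\|^2$,
$$\langle Aa,a\rangle\ge c\|a\|^2+\tfrac12\|La\|^2,\qquad a\in\mathcal Q-\mathcal Q. \tag{10}$$

Put $\tilde w=\Delta\rho$ and $\mathcal Q_\rho=\{q\in\mathcal Q: Lq=\tilde w\}$. This set is nonempty exactly when (S) has a solution. In that case, there is a unique $\tilde p\in\mathcal Q_\rho$ with
$$\langle A\tilde p+h,\ q-\tilde p\rangle\ge0\quad\text{for all }q\in\mathcal Q_\rho. \tag{11}$$
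It does not depend on $g_0$. For the $n$th cycle of a wear process, write
$$p_n=p(n\Delta+\cdot),\qquad g_n=g(n\Delta),\qquad w_n=Lp_n=g_{n+1}-g_n .$$

**Theorem 5.1.** Let the load be periodic, and let (A1) and (A3) hold. For every initial gap, $w_n\to\Delta\rho$, and the following alternative holds.

- (a) If (S) has a solution, then $p_n\to\tilde p$ strongly in $\mathcal Y$, and $\|g(\tau)-\tau\rho\|=o(\sqrt\tau)$.
- (b) If (S) has no solution, then $\|p_n\|\to\infty$.

We do not assume that $g(\tau)-\tau\rho$ is bounded, or that the constraint $Lq=\tilde w$ has a multiplier. There may thus be no periodic worn shape with which to compare the process.

**Proof.** Integrating (3) over a cycle gives
$$\langle Ap_n+h+L^*g_n,\ q-p_n\rangle\ge0\quad\text{for all }q\in\mathcal Q. \tag{12}$$

*(Wear per cycle.)* Use (12) for the indices $n$ and $k$, each with the other's pressure, and add. By (10),
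$$\|g_{k+1}-g_{n+1}\|^2\le\|g_k-g_n\|^2-2c\|p_k-p_n\|^2. \tag{13}$$
Let $\delta_n=p_{n+1}-p_n$ and $D_n=\|w_n\|^2-\|\tilde w\|^2$. From (5), and from (13) with $k=n+1$,
$$\|w_n-\tilde w\|^2\le D_n,\qquad 2c\|\delta_n\|^2\le D_n-D_{n+1}. \tag{14}$$
Thus $\|w_n\|$ converges and $w_{n+1}-w_n\to0$. For fixed $j$, (13) now gives
$$j\lim_n\|w_n\|=\lim_n\|g_{n+j}-g_n\|\le\|g_j-g_0\| .$$
Divide by $j$, let $j\to\infty$, and apply Theorem 4.1. It follows that $D_n\to0$, and so $w_n\to\tilde w$.

A bounded subsequence of $(p_n)$ would have a weak cluster point in $\mathcal Q_\rho$. This proves (b).

*(Convergence in the mean.)* Suppose that (S) has a solution, and put
$$a_n=p_n-\tilde p,\qquad b=A\tilde p+h,\qquad \eta_n=-\langle b+L^*g_n,a_n\rangle,\qquad e_n=g_n-n\tilde w .$$
Taking $q=\tilde p$ in (12) and using (10), we get
$$\eta_n\ge c\|a_n\|^2+\tfrac12\|La_n\|^2. \tag{15}$$
We have $La_n=e_{n+1}-e_n$, and $\langle\tilde w,La_n\rangle\ge0$ by (5). Therefore,
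$$-\langle g_n,La_n\rangle\le-\langle e_n,La_n\rangle=\tfrac12\big(\|e_n\|^2-\|e_{n+1}\|^2+\|La_n\|^2\big).$$
With $\bar a_N=N^{-1}\sum_{n<N}a_n$, summation gives
$$\sum_{n<N}\big(\eta_n-\tfrac12\|La_n\|^2\big)+\tfrac12\|e_N\|^2\le\tfrac12\|g_0\|^2-N\langle b,\bar a_N\rangle. \tag{16}$$

By (15), the left side is at least $cN\|\bar a_N\|^2$. Hence $(\bar a_N)$ is bounded. Since $L\bar a_N\to0$, every weak cluster point $a$ satisfies $\tilde p+a\in\mathcal Q_\rho$, and then $\langle b,a\rangle\ge0$ by (11). The right side of (16) is consequently $o(N)$. By (15), $\sum_{n<N}\|a_n\|^2=o(N)$, and since $L$ is bounded,
$$\sum_{n<N}\eta_n=o(N),\qquad \|e_N\|^2=o(N). \tag{17}$$

*(Convergence of the whole sequence.)* By the definition of $\eta_n$,
$$\eta_{n+1}-\eta_n=-\langle b+L^*g_n,\delta_n\rangle-\langle w_n,La_{n+1}\rangle .$$
The first term is at most $\langle Aa_n,\delta_n\rangle$, by (12) with $q=p_{n+1}$. For the second,
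$$\langle w_n,La_{n+1}\rangle=\langle w_{n+1},w_{n+1}-\tilde w\rangle-\langle L\delta_n,La_{n+1}\rangle\ge\tfrac12D_{n+1}-\langle L\delta_n,La_{n+1}\rangle .$$
Thus, with constants $c_i$ independent of $n$,
$$\eta_{n+1}+\tfrac12D_{n+1}\le\eta_n+c_1(\|a_n\|+\|a_{n+1}\|)\|\delta_n\| .$$
For $n\ge1$, Young's inequality, (15), and (14) bound the last term by
$$\frac{cn}{2}\|\delta_n\|^2+\frac{c_2}{n}(\eta_n+\eta_{n+1})\le\frac n4(D_n-D_{n+1})+\frac{c_2}{n}(\eta_n+\eta_{n+1}).$$
Multiply the resulting inequality by $n+1$, and set $\xi_n=n\eta_n+\frac14n(n+1)D_n$. We obtain
$$\xi_{n+1}\le \xi_n+c_3(\eta_n+\eta_{n+1}).$$
By (17), $\xi_N=o(N)$. Hence $\eta_N\to0$, and (15) gives $p_N\to\tilde p$.

The wear within one cycle is then bounded, so the estimate for $g(\tau)$ follows from (17). $\square$

For a constant load, this proves convergence to the steady state of Páczelt and Mróz for the linear wear law.

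**Corollary 5.1.** Let the load be constant, let $\dot g=\kappa p$ as in Section 2.2, and let (A3) hold. Then the limit cycle is the constant pressure $p^*$ that minimizes $\int\kappa q^2dx$ over $q\in\mathcal P$.

**Proof.** By Lemma 3.2, $p^*$ exists, and $\rho=\kappa p^*$. We check (11). Let $q\in\mathcal Q_\rho$. Then $\int_0^\Delta(q-p^*)\,d\tau=0$, so the terms with $G$ and $h$ vanish. The function $\langle q(\tau)-p^*,S\rho\rangle$ is nonnegative by (5) and has zero integral, so it vanishes. Since $Jp^*=\tau S\rho$, the remaining term vanishes too. $\square$

## 6. Flat Contact

Let $\Sigma=\Gamma=\Gamma_\theta$ be a compact interval, or a compact convex plane region, with nonempty interior. Let $S_\theta$ be the identity. The body may approach the obstacle and tilt, so $\mathcal R_\theta$ consists of the affine functions.

A load then prescribes the total force $P_\theta>0$ and the center of pressure $y_\theta$. We assume that $P_\theta$ is bounded and that $y_\theta$ stays in a compact subset of the interior. Uniform pressures on small balls form an admissible field. The distribution of load positions, weighted by force, is
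$$\mu(X)=\int_{\{y_\theta\in X\}}P_\theta\,d\nu .$$

For $0\le\varphi\in L^2(\Gamma)$ and interior points $y$, define
$$\varphi^c(y)=\inf\Big\{\int q\varphi\,dx:\ q\in L^2,\ q\ge0,\ \int q\,dx=1,\ \int xq\,dx=y\Big\}. \tag{18}$$
This function is finite, nonnegative, and convex. Small balls show that $\varphi^c\le\varphi$ at Lebesgue points. If $\varphi$ is convex, Jensen's inequality then gives $\varphi^c=\varphi$.

**Theorem 6.1.** In this setting, $\rho$ is the unique minimizer of
$$\tfrac12\int_\Gamma\varphi^2dx-\int\varphi\,d\mu \tag{19}$$
over the nonnegative convex functions $\varphi\in L^2(\Gamma)$. Moreover:

- (a) $\rho$ is constant if and only if
$$\frac1{\mu(\Gamma)}\int\varphi\,d\mu\le\frac1{|\Gamma|}\int_\Gamma\varphi\,dx\quad\text{for every convex }\varphi\in L^2(\Gamma); \tag{20}$$
- (b) if there are only $k$ load positions, then $\rho=\max(0,\ell_1,\dots,\ell_k)$ for some affine functions $\ell_j$.

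**Proof.** We have $\omega(\varphi)=\int\varphi^c\,d\mu$. Thus $\omega(\rho^c)=\omega(\rho)$, while $\|\rho^c\|\le\|\rho\|$. Uniqueness in Lemma 3.1 gives $\rho=\rho^c$. On convex functions, (K) is the minimization of (19).

An element $\rho$ of the cone of nonnegative convex functions minimizes (19) exactly when $\int\varphi\,d\mu\le\langle\rho,\varphi\rangle$ on the cone, with equality at $\varphi=\rho$. For a constant, these conditions mean that $\rho=\mu(\Gamma)/|\Gamma|$ and that (20) holds on the cone. Adding constants extends (20) to all convex $\varphi\in L^2(\Gamma)$. This proves (a).

For (b), let $\ell_j$ support $\rho$ at the $j$th position. The function $\max(0,\ell_1,\dots,\ell_k)$ lies below $\rho$ and agrees with it at every load position. It therefore also minimizes (19). $\square$

Thus finitely many loads wear plane facets, to leading order, whatever the compliance satisfying (A2).

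## 7. Design of Trusses

Let loads $f_1,\dots,f_k$ act on a ground structure periodically, in any order, during fractions $\nu_j>0$ of the period $\Delta$. Let $\dot g=p$. We consider designs $t$ that can carry each load.

As in the bridge examples of Ref. 1, assume that there is a displacement $u_0$ with
$$Bu_0=0,\qquad Cu_0=1_r .$$
The total contact force under load $j$ is then $P_j=f_j^Tu_0$. Put $\Lambda=r^{-1}\sum_j\nu_jP_j$, and consider the convex problem

$$(\mathrm U)\qquad \min\ \sum_i l_i\Big(\sum_j\nu_js_{ji}^2\Big)^{1/2}$$
$$\text{s.t.}\quad B^Ts_j+C^Tq_j=f_j,\quad q_j\ge0,\quad \sum_j\nu_jq_j=\Lambda1_r .$$

For $k=1$, this is the limit design problem of Ref. 1, up to a constant factor. If (U) is feasible, it has a solution, since the $q_j$ are bounded and the objective is coercive in $s$.

**Theorem 7.1.** Under the assumptions of this section, the following hold.

- (a) The profile $\rho$ depends on the design only through the set of bars with $t_i>0$. It is uniform if and only if (U) has a feasible point that uses only those bars.
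- (b) Let $(s^*,q^*)$ solve (U), with value $Z>0$. For every design with uniform $\rho$, the strain energy averaged over the limit cycle is at least $Z^2/(2EV)$. The design
$$t_i^*=\frac{V l_i}{Z}\Big(\sum_j\nu_js_{ji}^{*2}\Big)^{1/2}$$
has uniform $\rho$. From every initial gap, its limiting mean strain energy is at most $Z^2/(2EV)+2\Delta\max_jP_j^2$.

**Proof.** The set $\mathcal P_j$ consists of those $q\ge0$ for which $f_j-C^Tq$ is a linear combination of the $\gamma_i$ with $t_i>0$. It is compact. Hence $\mathcal W=\sum_j\nu_j\mathcal P_j$ is a compact subset of the hyperplane $1_r^Tw=r\Lambda$. The only uniform vector of that hyperplane is $\Lambda1_r$, which is also its point of least norm. This proves (a), and it shows that Theorem 5.1(a) applies.

The strain energy is $\sum_il_i^2s_i^2/(2Et_i)$, summed over the bars present. Suppose that $\rho$ is uniform. Averaging the bar and contact forces over the part of the limit cycle in which load $j$ acts gives a feasible point of (U). Jensen's inequality and the Cauchy–Schwarz inequality then give the lower bound.

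The design $t^*$ has uniform $\rho$ by (a). Its strain energy under load $j$ and contact force $q$ is
$$U_j(q)=\tfrac12(f_j-C^Tq)^TK^+(f_j-C^Tq).$$
This is the least complementary energy of bar forces in equilibrium with $f_j-C^Tq$. Hence $\sum_j\nu_jU_j(q_j^*)\le Z^2/(2EV)$.

The function $U_j$ is convex, with gradient $Gq+h_j$. Regard $q^*$ as an element of $\mathcal Q_\rho$. By (11),
$$\int_0^\Delta\big[U(\tilde p)-U(q^*)\big]d\tau\le\langle G\tilde p+h,\tilde p-q^*\rangle\le\langle J\tilde p,q^*-\tilde p\rangle\le2\Delta^2\max_jP_j^2 .$$
Division by $\Delta$ completes the proof. $\square$

For one load, Corollary 5.1 shows that the optimal truss of Ref. 1 acquires its uniform contact forces by running in, from any gap, provided $u_0$ exists. For any number of loads, neither the gaps nor the sizes of the bars present affect the long-term wear rate. Only the topology does.

## 8. Examples

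**8.1. Rocking Load.** In Section 6, take $\Gamma=[-1,1]$, $P=1$, and $y=\beta\sin\tau$ with $0<\beta<1$. Then $\mu$ has the density
$$\mu'(x)=\pi^{-1}(\beta^2-x^2)^{-1/2},\qquad |x|<\beta,$$
which is strictly convex on that interval.

**Theorem 8.1.** The profile $\rho$ is uniform if and only if $\beta\le\pi/4$. If
$$\beta>\big(\pi+\sqrt{\pi^2-6}\big)/6\approx0.851,$$
then (S) has no solution. In that case, for every compliance satisfying (A3) and every initial gap, the mean-square pressure per cycle tends to infinity.

**Proof.** The choice $\varphi=|x|$ in (20) gives $\beta\le\pi/4$. Conversely, let $\beta\le\pi/4$, let $0\le x_0\le1$, and put $u=\mu((x_0,1])$. Since $\sin\pi u\le4u(1-u)$,
$$\int(x-x_0)_+d\mu=\frac\beta\pi\sin\pi u-x_0u\le u(1-x_0)-u^2\le\frac{(1-x_0)^2}4 .$$
This is (20) for $(x-x_0)_+$. Every convex function is an affine function plus a positive mixture of these functions and their reflections. Hence (20) holds.

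Now let $\beta>\pi/4$, and suppose that $w(q)=\rho$. By Jensen's inequality and Lemma 3.1,
$$\|\rho\|^2=\int\langle q_y,\rho\rangle\,d\mu(y)\ge\int\rho\,d\mu=\|\rho\|^2 .$$
Equality must hold in Jensen's inequality for $\mu$-almost every $y$. So $q_y$ is carried by a maximal interval on which $\rho$ is affine, and $y$ is interior to that interval. On each such interval $I$, it follows that
$$\int_I\varphi\,d\mu\le\int_I\varphi\rho\,dx\quad\text{for continuous convex }\varphi, \tag{21}$$
with equality for affine $\varphi$.

Suppose that $I\subset[-\beta,\beta]$. On $I$, the function $\mu'-\rho$ is strictly convex and orthogonal to the affine functions. It therefore has the signs $+,-,+$, with zeros $x_1<x_2$. Then $\varphi=(x-x_1)(x-x_2)$ contradicts (21).

Each loaded interval thus contains $\beta$ or $-\beta$ in its interior, so there are at most two. They cover $(-\beta,\beta)$ up to a null set, and $\rho$ vanishes outside them. The function $\rho$ is even by uniqueness, and it is convex, nonnegative, and nonconstant. The intervals must therefore be $[-1,0]$ and $[0,1]$.

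On $[0,1]$, the affine function $\rho$ has mass $1/2$ and first moment $\beta/\pi$. This gives $\rho(0)=2-6\beta/\pi$. Taking $\varphi=(\varepsilon-x)_+$ in (21) and letting $\varepsilon\to0$ gives $\rho(0)\ge1/(\pi\beta)$. Hence $6\beta^2-2\pi\beta+1\le0$, which fails above the stated value. The last assertion is Theorem 5.1(b). $\square$

**8.2. Grinding of Two Disks.** A unit disk $\Omega$ rests on a fixed copy of itself, and both have wear coefficient 1. The upper disk is free to tilt, and the resultant of the pressure is a unit force at its center. That center $y$ travels around a circle of radius $\sigma\in(0,1)$, and the disk does not rotate. Thus
$$H=L^2(\Omega)\times L^2(\Omega),\qquad \Gamma_y=\Omega\cap(\Omega+y),\qquad (S_yg)(x)=g_1(x)+g_2(x-y).$$
The set $\mathcal P_y$ consists of the square-integrable probability densities on $\Gamma_y$ with barycenter $y$, and (A1) holds.

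**Theorem 8.2.** If $\sigma\le1/\sqrt3$, the lower and upper disks have the long-term wear rates
$$\rho_1(x)=\frac{1+3\sigma^2(2|x|^2-1)}\pi,\qquad \rho_2(x)=\frac{1-3\sigma^2(2|x|^2-1)}\pi. \tag{22}$$
If $\sigma>1/\sqrt3$, the profile is not of the form $(a_1+\gamma|x|^2,\ a_2-\gamma|x|^2)$.

For $\sigma\le1/\sqrt3$ and any wear process satisfying (A2), the lower disk thus becomes convex and the upper one concave, to leading order. The hollow deepens $6\sigma^2$ times as fast as the mean thickness of the upper disk decreases.

**Proof.** The function $|x|^2-|x-y|^2$ is affine in $x$ and equals $\sigma^2$ at $x=y$. Every $w$ in the closure of $\mathcal W$ therefore satisfies
$$\int w_1\,dx=\int w_2\,dx=1,\qquad\int|x|^2(w_1-w_2)\,dx=\sigma^2. \tag{23}$$
The pair (22), which we call $\rho^\circ$, is the only pair of the stated form that satisfies (23). It takes negative values when $\sigma>1/\sqrt3$. This proves the second assertion.

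Let now $\alpha=3\sigma^2\le1$. By (23), $\langle\rho,\rho^\circ\rangle=\|\rho^\circ\|^2$. To conclude that $\rho=\rho^\circ$, it suffices to prove
$$\|\rho\|^2\le\langle\rho,\rho^\circ\rangle. \tag{24}$$

*(Two inequalities.)* Let $\mu_1,\mu_2$ be the laws of $|x|$ under the densities $\rho_1^\circ,\rho_2^\circ$. Their distribution functions on $[0,1]$ are
$$F_1(a)=a^2-\alpha a^2(1-a^2),\qquad F_2(a)=a^2+\alpha a^2(1-a^2).$$
Extend them by 0 to the left and by 1 to the right. Note that $F_1(a)\le F_2(a)\le2a^2$. We claim that, for $0\le a\le1$,
$$F_2(a)\le F_1(\sigma+a)-F_1(\sigma-a),\qquad F_1(a)\le F_2(\sigma+a)-F_2(\sigma-a). \tag{25}$$

If $a\le\sigma$ and $\sigma+a\le1$, the right sides equal $4\sigma a[1\mp\alpha(1-2\sigma^2-2a^2)]$. Since $-\frac13\le\alpha(1-2\sigma^2-2a^2)\le\frac38$, both are at least $2a^2$.

If $a\le\sigma$ and $\sigma+a>1$, the claim follows from $2a^2+2(\sigma-a)^2\le2\sigma^2<1$.

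If $a>\sigma$, only the first inequality with $\sigma+a<1$ needs proof. Using $b(1-b^2)\le\frac12$ on $[0,1]$, we find
$$F_1(\sigma+a)-F_2(a)\ge(2a+\sigma)(\sigma-\alpha/2)\ge0 .$$

*(A marginal condition.)* For $0<a<1$, let $N(a)$ be the open interval with endpoints $|a-\sigma|$ and $\min(a+\sigma,1)$. We claim that
$$\mu_1(X)\le\mu_2\Big(\bigcup_{a\in X}N(a)\Big)\quad\text{for all measurable }X\subset(0,1). \tag{26}$$
By passing to the components of the union, it is enough to show that $\mu_1(X_I)\le\mu_2(I)$ for each interval $I=(b_0,b_1)\subset(0,1)$, where $X_I=\{a:N(a)\subset I\}$. Put
$$\chi=F_1(\sigma+b_0)-F_1(\sigma-b_0),$$
so that $\chi\ge F_2(b_0)$ by (25). There are three cases.

- If $b_1=1$, then $\mu_1(X_I)=1-\chi\le\mu_2(I)$.
- If $b_0+2\sigma\le b_1<1$, then $\mu_1(X_I)=F_1(b_1-\sigma)-\chi\le\mu_2(I)$.
- Otherwise, $X_I$ is empty or equals $(0,a]$ with $a=\min(\sigma-b_0,b_1-\sigma)$. In the latter case $(\sigma-a,\sigma+a)\subset I$, and the second inequality in (25) applies.

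*(Proof of (24).)* The set $\mathcal W$ is invariant under rotations, so both components of $\rho$ are radial. Apply (18) on the convex set $\Gamma_y$. Lemma 3.1 and symmetry give $(S_y\rho)^c(y)=\|\rho\|^2$.

Take an affine function that supports $(S_y\rho)^c$ at $y$, and average it with its reflection in the line through $0$ and $y$. For some $\lambda\in\mathbb R$, we obtain
$$\rho_1(|x|)+\rho_2(|x-y|)\ge\|\rho\|^2+\lambda\big(|x|^2-|x-y|^2-\sigma^2\big)\quad\text{a.e. on }\Gamma_y .$$
The map $x\mapsto(|x|,|x-y|)$ is a diffeomorphism from an open half of $\Gamma_y$ onto $\{(a,b):0<a<1,\ b\in N(a)\}$. Define
$$\psi_1(a)=\|\rho\|^2+\lambda(a^2-\sigma^2)-\rho_1(a),\qquad\psi_2(b)=\rho_2(b)+\lambda b^2 .$$
Then, for all $a$ outside a null set, $\psi_1(a)\le\psi_2(b)$ for almost every $b\in N(a)$.

Given $\zeta\in\mathbb R$, let $X$ be the set of such $a$ with $\psi_1(a)>\zeta$. The union in (26) reduces to a countable union, so $\psi_2>\zeta$ almost everywhere on it. Hence $\mu_1(\psi_1>\zeta)\le\mu_2(\psi_2>\zeta)$ for every $\zeta$, and therefore
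$$\int\psi_1\,d\mu_1\le\int\psi_2\,d\mu_2 .$$
The terms containing $\lambda$ cancel, because $\rho^\circ$ satisfies (23). What remains is (24). $\square$
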